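# A $T^{-1/4}$ lower bound for nearly Kronecker structural autoregressions with separable shocks, and when it is attained

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural autoregressions for matrix and tensor data are identified by giving the impact matrix a Kronecker structure and restricting each factor. We ask how far the data can replace these restrictions. In a Gaussian model of fixed dimensions, each shock keeps a rank-one impact, but the impact matrix departs from a Kronecker product by order $\varepsilon$. For every data format, no estimator is locally uniformly consistent without prior information when $\varepsilon=O(T^{-1/4})$. When two modes have size at least seven, this bound is sharp for almost every direction of departure. Above the threshold, a minimum-distance estimator without zero restrictions is asymptotically normal and attains the optimal rate $T^{-1/2}/\varepsilon$. The Fisher information misses the threshold, since it already diverges when $\varepsilon\gg T^{-1/2}$. For matrix data under the same conditions, we also find the value of a prior bound $\eta\gtrsim\varepsilon$ on the departure. Below the threshold, the local minimax rate is $\min\{1,(T^{-1/2}+\eta^2)/\varepsilon\}$.

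## 1 Introduction

Structural analysis of a panel of countries and variables needs more identifying restrictions than economic theory can supply. Van der Sluis (2026) and Moreira Lara, Prüser and Hanck (2026) respond by writing the impact matrix as a Kronecker product with one factor per dimension, or *mode*. Each factor is then identified by its own restrictions. The price is homogeneity. For example, all shocks that originate in one country must spread abroad in the same proportions.

Such homogeneity is at best approximate. Van der Sluis (2026) gives confidence intervals that are robust to departures of order $T^{-1/2}$ in the lag coefficients. He leaves departures in the impact matrix open, because they raise a problem of partial identification (his Section 4 and Remark 3). Two questions follow. First, heterogeneity across shocks breaks the rotational symmetry of the Kronecker model. How much of it is needed before the restrictions can be dropped? Second, robust inference requires a prior bound on the departure. When do the data make this bound irrelevant?

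This paper answers both questions for *separable shocks*: each shock has a rank-one impact, with a profile of its own in each mode. Let $\varepsilon$ be the size of the true departure from a Kronecker product, and let $\eta\gtrsim\varepsilon$ be the prior bound. Without zero restrictions, the local minimax rates for the impact matrix in the Gaussian model are as follows.

| Prior information | $\varepsilon=O(T^{-1/4})$ | $T^{1/4}\varepsilon\to\infty$ |
|---|---|---|
| None | $1$ | $T^{-1/2}/\varepsilon$ |
| Within $\eta$ of some Kronecker product (two modes) | $\min\{1,(T^{-1/2}+\eta^2)/\varepsilon\}$ | $T^{-1/2}/\varepsilon$ |

The lower bounds hold for all mode sizes and all directions of departure. The upper bounds hold for almost every direction when two modes have size at least seven. Without prior information the rate is discontinuous: the error falls from order one to $o(T^{-1/4})$ as $\varepsilon$ crosses the threshold.

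The closest work on identification comes from algebraic geometry. With separable shocks, the innovation covariance is a sum of points of a Segre–Veronese variety. Blomenhofer and Casarotti (2023, Theorem 4.8) prove generic uniqueness of such sums, which gives generic identification in large formats such as $8\times8$. Kronecker matrices lie in the exceptional set, and their theorem gives no rate near it. Our upper bound adapts the tangent-space and Hessian criteria of Chiantini and Ottaviani (2012) and Chiantini, Ottaviani and Vannieuwenhoven (2014) to a shrinking neighborhood of a Kronecker matrix. Our lower bounds borrow two ideas from quantum information. One is the rotation of two product vectors that share a factor (Bennett et al., 1999). The other is the flexibility of product decompositions in $2\times q$ systems (Chen and Đoković, 2013).

Our drifting sequences follow the literature on weak identification (Andrews and Cheng, 2012). Cox (2024) finds a $T^{-1/4}$ neighborhood in the one-factor model, where the Jacobian degenerates to second order. Here it degenerates only to first order, and the threshold comes from distant alternatives. Balanov, Bendory and Edidin (2026) exhibit a related cancellation in weak-signal latent-variable models. We obtain rates from a modulus of continuity, as in Donoho and Liu (1991). Armstrong and Kolesár (2021) show that in locally misspecified moment models there is little scope for adapting to the bound on misspecification. In our model the bound does not affect the rate above the threshold.

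Section 2 presents the model. Section 3 bounds the set of nearly equivalent models. Section 4 treats estimation and confidence sets, and Section 5 concludes. All proofs are in the appendix.

**Notation.** We write $\|\cdot\|$ for the Frobenius norm, $e_i$ for the standard basis vectors, $x\circ y=xy'+yx'$ and $[A,D]=AD-DA$. The map $\operatorname{off}(\cdot)$ sets the diagonal of a matrix to zero. The spaces of diagonal and of zero-diagonal symmetric $m\times m$ matrices are $\mathcal D_m$ and $\mathcal O_m$. The first Kronecker factor belongs to the first mode. The positive constants $c$ and $M$ may change from line to line. They do not depend on $\varepsilon$, $s$, $\eta$ or $T$.

## 2 Methodology

### 2.1 Separable shocks

Let $y_t\in\mathbb R^n$ be a vectorized $n_1\times\cdots\times n_N$ tensor, with $N\ge2$ and all $n_k\ge2$ fixed. We consider

$$y_t=\Phi y_{t-1}+C\xi_t,\qquad t=1,\dots,T,\tag{2.1}$$

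where $\xi_t$ contains the structural shocks. Van der Sluis (2026) assumes that $C$ belongs to the set $\mathcal K$ of invertible products $K_1\otimes\cdots\otimes K_N$.

**Definition 1.** The model has *separable shocks* if $C\in\mathcal M$. Here $\mathcal M$ is the set of invertible matrices each of whose columns has the form $x_1\otimes\cdots\otimes x_N$ with $x_k\in\mathbb R^{n_k}$.

We have $\mathcal K\subset\mathcal M$. If $\Phi=B_1\otimes\cdots\otimes B_N$, the response to a separable shock at horizon $h$ is $B_1^hx_1\otimes\cdots\otimes B_N^hx_N$. Impulse responses thus keep the factorization used by van der Sluis (2026) and by Hecq, Ricardo and Wilms (2026).

**Example 1.** Let the modes be variables and countries. Under $\mathcal K$, US demand and US monetary shocks have the same profile across countries. Under $\mathcal M$, the first may follow trade links and the second financial links.

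Shocks can be recovered only up to order and sign. We therefore use the distance $d(C,\tilde C)=\min_W\|C-\tilde CW\|$, where $W$ ranges over signed permutation matrices.

### 2.2 Departures from the Kronecker structure

Index rows and columns by *positions* $v=(v_1,\dots,v_N)$ in lexicographic order. Let $\mathcal Z$ be the space of $n\times n$ matrices $z$ with $z_{uv}=0$ whenever $u$ and $v$ differ in more than one mode. For $z\in\mathcal Z$, let $C(z)$ be the matrix whose column $v$ is

$$(1+z_{vv})\bigotimes_{k=1}^N(e_{v_k}+a_{vk}),\qquad a_{vk}=\sum_u z_{uv}e_{u_k},\tag{2.2}$$

where the sum is over the positions $u$ that differ from $v$ in mode $k$ only. Then $C(z)=I+z+O(\|z\|^2)$. This is a chart of the manifold $\mathcal M$ near $I$, with inverse $z_{vv}=C_{vv}-1$ and $z_{uv}=C_{uv}/C_{vv}$.

Fix $K\in\mathcal K$ and a direction $z\in\mathcal Z$. We study

$$C_\varepsilon=K\,C(\varepsilon z),\qquad \Sigma_\varepsilon=C_\varepsilon C_\varepsilon'.$$

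The researcher does not know $K$, $z$ or $\varepsilon$.

### 2.3 Nearly equivalent models

A prior bound $\eta\in(0,\infty]$ restricts $C$ to $\mathcal M(\eta)=\{C\in\mathcal M:\inf_{\tilde K\in\mathcal K}\|C-\tilde K\|\le\eta\}$. For a tolerance $s>0$, define

$$\mathcal I(\varepsilon,s,\eta)=\{C\in\mathcal M(\eta):\|CC'-\Sigma_\varepsilon\|\le s\},\qquad \rho(\varepsilon,s,\eta)=\sup_{C\in\mathcal I(\varepsilon,s,\eta)}d(C,C_\varepsilon).$$

When $s$ is of order $T^{-1/2}$, these are the admissible models that the data cannot reliably distinguish from $C_\varepsilon$.

## 3 Properties of nearly equivalent models

We begin with the lower bounds.

**Theorem 1.** *For every format, every $K\in\mathcal K$ and every $z\in\mathcal Z$, there are $c,M,\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$, $0<s\le1$ and $\eta\ge M\varepsilon$.*

*(i) $\rho(\varepsilon,s,\eta)\ge c\min\{1,s/\varepsilon\}$.*

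*(ii) If $s\ge M\varepsilon^2$, some $C\in\mathcal I(\varepsilon,s,\eta)$ satisfies $\|C-K\|\le\eta$ and $d(C,C_\varepsilon)\ge c\min\{1,\eta\}$.*

*(iii) If $s\ge M\varepsilon^2$ and $N=2$, then $\rho(\varepsilon,s,\eta)\ge c\min\{1,\eta^2/\varepsilon\}$.*

Part (ii) produces the threshold. To first order, the covariance reveals only $z+z'$. We can therefore move heterogeneity between shocks at a cost of $O(\varepsilon^2)$, until two shocks share their profiles in all modes but one. These two shocks can then be rotated by any angle at no further cost. Part (iii) shows that, with two modes, a tolerance $\eta$ can hide a rotation of the larger size $\eta^2/\varepsilon$.

The next theorem shows that no other construction does better.

**Theorem 2.** *Suppose $n_1,n_2\ge7$ and let $K\in\mathcal K$. For Lebesgue almost every $z\in\mathcal Z$, there are $c,M,\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$, $0<s\le1$ and $\eta\ge M\varepsilon$.*

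*(i) If $s\le c\varepsilon^2$, then $\rho(\varepsilon,s,\infty)\le Ms/\varepsilon$.*

*(ii) If $N=2$, then $\rho(\varepsilon,s,\eta)\le M\min\{1,(s+\eta^2)/\varepsilon\}$.*

Part (i) is global. At $\varepsilon=0$, the identified set contains $KP$ for every orthogonal matrix $P$ with rank-one columns, and such $P$ need not be Kronecker products. The proof excludes alternatives near all of these matrices without classifying them.

**Remark 1.** Theorem 2 needs some size condition. For a $p\times q$ panel, $\mathcal M$ has dimension $pq(p+q-1)$, while its covariances lie in a space of dimension $pq(p+1)(q+1)/4$. If $(p-3)(q-3)<4$, the first number is larger and almost no $C$ is identified. This includes the $5\times4$ application of van der Sluis (2026). We do not claim that seven is the smallest sufficient size.

## 4 Estimation and robust inference

We make the following assumptions.

**Assumptions.**

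1. In (2.1), $y_0=0$ and the $\xi_t$ are i.i.d. $\mathcal N(0,I_n)$. The matrix $\Phi$ is fixed, with spectral radius below one.
2. We have $0<\varepsilon_T\to0$ and $M\varepsilon_T\le\eta_T\le\infty$ for a sufficiently large $M$. Either **(A)** $T^{1/4}\varepsilon_T\to\infty$, or **(B)** $\varepsilon_T=O(T^{-1/4})$. In case (B), either $N=2$ or $\eta_T=\infty$.

Write $\mathcal I_T(b)=\mathcal I(\varepsilon_T,bT^{-1/2},\eta_T)$ and

$$r_T=\begin{cases}T^{-1/2}/\varepsilon_T&\text{in case (A)},\\ \min\{1,(T^{-1/2}+\eta_T^2)/\varepsilon_T\}&\text{in case (B)}.\end{cases}$$

Let $\hat\Sigma$ be the least-squares residual covariance matrix. The minimum-distance estimator $\hat C$ minimizes $\|\hat\Sigma-CC'\|$ over $\mathcal M(\eta_T)$ to within $1/T$.

**Theorem 3.** *Suppose Assumptions 1–2 hold.*

*(i) For every format and every $z$, there are $b,c>0$ such that every estimator $\check C$ satisfies*

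$$\liminf_{T\to\infty}\sup_{C\in\mathcal I_T(b)}P_C\big(d(\check C,C)\ge c\,r_T\big)>0.$$

*(ii) If $n_1,n_2\ge7$, then for almost every $z$, every $b>0$ and every sequence of true values $C_T\in\mathcal I_T(b)$, we have $d(\hat C,C_T)=O_p(r_T)$.*

*(iii) In the setting of (ii), suppose that (A) holds, $\eta_T=\infty$ and the true value is $C_{\varepsilon_T}$. With probability tending to one, $\hat C=KC(\hat w)$ after a signed permutation of its columns, and*

$$\Omega_T^{-1/2}(\hat w-\varepsilon_Tz)\xrightarrow{d}\mathcal N(0,I),\qquad\Omega_T=T^{-1}J_T^+\,\Xi\,J_T^{+\prime}.$$

*Here $J_T^+$ is the pseudoinverse of the Jacobian $J_T$ of $w\mapsto KC(w)C(w)'K'$ at $\varepsilon_Tz$, and $\Xi$ is the asymptotic variance of $\sqrt T(\hat\Sigma-\Sigma_{\varepsilon_T})$.*

The same rate governs confidence sets.

**Theorem 4.** *Suppose Assumptions 1–2 hold, with $\varepsilon_T=o(T^{-1/4})$ in case (B). Let $0<\alpha<1/2$ and $b>0$. If a confidence set has asymptotic coverage at least $1-\alpha$ uniformly over $\mathcal I_T(b)$, then under $C_{\varepsilon_T}$ its $d$-diameter is at least $c\,r_T$, for some $c>0$, with probability bounded away from zero for large $T$. In the setting of Theorem 3(ii), the set*

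$$\Big\{C\in\mathcal M(\eta_T):\tfrac T2\|C^{-1}\hat\Sigma C^{-1\prime}-I\|^2\le\chi^2_{n(n+1)/2,\,1-\alpha}\Big\}\tag{4.1}$$

*has this coverage and has diameter $O_p(r_T)$.*

**Remark 2.** In the setting of Theorem 2, inequality (A.4) below shows that the smallest eigenvalue of the Fisher information is at least $cT\varepsilon_T^2$. For $T^{-1/2}\ll\varepsilon_T\lesssim T^{-1/4}$, the information therefore diverges in every direction. Yet with $\eta_T=\infty$, no estimator is uniformly consistent over $\mathcal I_T(b)$. Small standard errors are not evidence that the shocks have been recovered.

**Remark 3.** Zero restrictions on the Kronecker factors can at best reveal $K$. The alternative in Theorem 1(ii) lies within $\eta$ of this same $K$. In case (B), the lower bounds above therefore hold with rate $\min\{1,\eta_T\}$, for any $N$, even if $K$ and $\Phi$ are known and $\|C-K\|\le\eta_T$ is imposed. This limits any extension of the robust intervals of van der Sluis (2026) to the impact matrix. Below the threshold, the data cannot improve on the order of the prior bound.

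## 5 Conclusion

With separable shocks and no prior bound, heterogeneity of order $T^{-1/4}$ or less cannot replace identifying restrictions. When two modes have size at least seven, generic heterogeneity of larger order does replace them. For two such modes, a prior bound restores consistency below the threshold exactly when $\varepsilon_T\gg T^{-1/2}$ and $\eta_T\ll\varepsilon_T^{1/2}$. We have not determined the exact rates for smaller formats, or below the threshold with finite $\eta_T$ and three or more modes.

## Appendix A: Proofs

### A.1 Preliminaries

Left multiplication by $K^{-1}$ preserves $\mathcal M$ and $\mathcal K$ and changes all distances by bounded factors. We therefore take $K=I$ in Sections A.1–A.4. Write $F(z)=C(z)C(z)'$.

For $C\in\mathcal M$, the matrix $CC'$ lies in $V=\operatorname{Sym}(n_1)\otimes\cdots\otimes\operatorname{Sym}(n_N)$. Split $V=V_1\oplus V_2\oplus V_3$ according to whether the row and column of an entry differ in at most one, exactly two, or at least three modes. Let $\Pi_1,\Pi_2,\Pi_3$ be the orthogonal projections. The space $V_1$ consists of the symmetric matrices in $\mathcal Z$.

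A *rectangle* is a set of four positions obtained by choosing two values in each of two modes and one value in every other mode. An element of $V_2$ has the same entry on both diagonals of a rectangle, so we regard it as a function on rectangles. Expanding (2.2) gives

$$\Pi_1F(z)=I+z+z'+O(\|z\|^2),\quad\Pi_2F(z)=Q(z)+O(\|z\|^3),\quad\Pi_3F(z)=O(\|z\|^3).\tag{A.1}$$

Here $Q(z)_R=\sum_{v\in R}z_{v^-v}z_{v^+v}$, where $v^-$ and $v^+$ are the two neighbors of $v$ in the rectangle $R$. Define

$$\Lambda_\varepsilon(\Sigma)=\varepsilon^{-1}\Pi_1(\Sigma-I)+\varepsilon^{-2}(\Pi_2+\Pi_3)\Sigma,\qquad F_\varepsilon(z)=\Lambda_\varepsilon(F(\varepsilon z)).$$

By (A.1), $F_\varepsilon(z)$ is a polynomial in $(\varepsilon,z)$, and $F_0(z)=z+z'+Q(z)$.

Let $\mathcal S$ be the space of skew-symmetric matrices in $\mathcal Z$. Define $B_z:\mathcal S\to V_2$ by $B_zS=dQ(z)[S]$. The map $w\mapsto w+w'$ sends $\mathcal Z$ onto $V_1$ with kernel $\mathcal S$. Hence $dF_0(z)$ is injective if $B_z$ is injective, and it is onto $V_1\oplus V_2$ if $B_z$ is onto.

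For $N=2$, write $p=n_1$ and $q=n_2$, so that $V_2=\mathcal O_p\otimes\mathcal O_q$. For $v=(i,j)$, write $\alpha_{ij}=a_{v1}$ and $\beta_{ij}=a_{v2}$. Then

$$Q(z)=\sum_{i,j}(e_i\circ\alpha_{ij})\otimes(e_j\circ\beta_{ij}).\tag{A.2}$$

An element $S\in\mathcal S$ consists of skew $p\times p$ matrices $A_1,\dots,A_q$ and numbers $r^i_{jl}=-r^i_{lj}$. It moves $\alpha_{ij}$ by $A_je_i$, and it moves the $l$th entry $\beta_{ij,l}$ by $r^i_{jl}$. Put $D_{jl}=\operatorname{diag}(\beta_{1j,l},\dots,\beta_{pj,l})$. For $j\ne l$, differentiating (A.2) gives the block

$$(I\otimes e_j)'(B_zS)(I\otimes e_l)=\sum_ir^i_{jl}\,e_i\circ(\alpha_{ij}-\alpha_{il})+[A_j,D_{jl}]+[A_l,D_{lj}].\tag{A.3}$$

### A.2 Proofs for the lower bounds

**Lemma 1.** *In the format $2\times q$, there are $c_0,\gamma_0,M_0>0$ with the following property. If $0<\gamma\le\gamma_0$, $\Gamma\in V$ and $\|\Lambda_\gamma(\Gamma)\|\le c_0$, then $\Gamma=F(w)$ for some $w$ with $\|w\|\le M_0\gamma$.*

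*Proof.* Let $w_0\in\mathcal S$ have $\alpha_{1j}=je_2$, $\alpha_{2j}=-je_1$ and all $\beta_{ij}=0$. Then $F_0(w_0)=0$. At $w_0$, the block (A.3) equals $(j-l)(r^1_{jl}-r^2_{jl})\,e_1\circ e_2$. So $B_{w_0}$ is onto, and $dF_0(w_0)$ is onto $V$. Apply the implicit function theorem to $(\gamma,w)\mapsto F_\gamma(w)$ at $(0,w_0)$. For all small $\gamma$, the image under $F_\gamma$ of the unit ball around $w_0$ contains a fixed ball around zero. Finally, $F_\gamma(w)=\Lambda_\gamma(\Gamma)$ means $F(\gamma w)=\Gamma$. ∎

*Proof of Theorem 1.* If two matrices lie within $1/2$ of $I$, their $d$-distance equals their Frobenius distance. We take $\delta_0\le1$ and then $\varepsilon_0$ small enough for this to apply throughout. For $0<\delta\le\delta_0$, let $R_\delta\in\mathcal K$ rotate the first two coordinates of mode 1 by the angle $\delta$. Then $\delta\le\|R_\delta-I\|\le M\delta$.

(i) The matrix $C=R_\delta C_\varepsilon\in\mathcal M$ is within $O(\varepsilon)$ of $R_\delta$, and $d(C,C_\varepsilon)\ge\delta/2$. Moreover,

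$$\|CC'-\Sigma_\varepsilon\|=\|R_\delta(\Sigma_\varepsilon-I)R_\delta'-(\Sigma_\varepsilon-I)\|\le M\delta\varepsilon.$$

Take $\delta=\min\{\delta_0,s/(M\varepsilon)\}$.

(ii) Let $\tilde z\in\mathcal Z$ be upper triangular with $\tilde z+\tilde z'=z+z'$, and put $\tilde C=C(\varepsilon\tilde z)$. By (A.1), $\tilde C\tilde C'=\Sigma_\varepsilon+O(\varepsilon^2)$. By (2.2), $\tilde C$ is upper triangular. Its first two columns thus lie in $e_1\otimes\cdots\otimes e_1\otimes\mathbb R^{n_N}$, in which every nonzero vector has rank one.

Rotate these two columns by the angle $\delta$. The result $C$ lies in $\mathcal M$ and satisfies $CC'=\tilde C\tilde C'$. For some constant $M_1$,

$$\|C-I\|\le2\delta+M_1\varepsilon,\qquad d(C,C_\varepsilon)\ge\delta-M_1\varepsilon.$$

Take $\delta=\min\{\delta_0,\eta/4\}$. If $\eta\ge8M_1\varepsilon$ and $\varepsilon_0$ is small, then $\|C-I\|\le\eta$ and $d(C,C_\varepsilon)\ge\delta/2$.

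(iii) The first $2q$ columns of $\tilde C$ vanish outside the first $2q$ rows. They form a matrix $G$ of the form (2.2) in the format $2\times q$, with argument $O(\varepsilon)$. Let $\varepsilon\le\delta\le\delta_0$, let $\bar R$ be the corresponding block of $R_\delta$, and put $\Gamma=\bar R'GG'\bar R$. Then $\Gamma=GG'+O(\varepsilon\delta)$. By (A.1), $\Gamma-I=O(\varepsilon)$ and $\Pi_2\Gamma=O(\varepsilon\delta)$.

Lemma 1 therefore applies with $\gamma=M_2\sqrt{\varepsilon\delta}$ for a large constant $M_2$. It gives $\Gamma=F(w)$ with $w=O(\sqrt{\varepsilon\delta})$. Replace the block $G$ of $\tilde C$ by $\bar R\,C(w)$ and call the result $C$. Then $C\in\mathcal M$ and $CC'=\tilde C\tilde C'$. For some $M_3\ge1$,

$$\|C-R_\delta\|+\|C_\varepsilon-I\|\le M_3\sqrt{\varepsilon\delta}.$$

Take $\delta=\min\{\delta_0,\eta^2/(M_3^2\varepsilon)\}$, so that $C\in\mathcal M(\eta)$. If $\eta\ge2M_3^2\varepsilon$ and $\varepsilon_0$ is small, then $\delta\ge4M_3^2\varepsilon$. Hence $d(C,C_\varepsilon)\ge\delta-M_3\sqrt{\varepsilon\delta}\ge\delta/2$. ∎

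### A.3 Generic directions

In this subsection, *generic* means outside a proper algebraic subset of $\mathcal Z$.

**Lemma 2.** *Let $N=2$ and $p,q\ge7$. For generic $z$, the map $B_z$ is injective and has the following property. If $Y\in\mathcal O_p$ and $b\in\mathbb R^q\setminus\{0\}$ satisfy $Y\otimes\operatorname{off}(b\circ e_l)\in B_z\mathcal S$ for all $l$, then $Y=0$. The same holds with the modes exchanged.*

*Proof.* It suffices to show that the complexified linear map

$$(Y,S^1,\dots,S^q)\mapsto\big(Y\otimes\operatorname{off}(b\circ e_l)-B_zS^l\big)_{l\le q}$$

is injective for every complex $b\ne0$. Its maximal minors are polynomial in $(z,b)$ and homogeneous in $b$. By the main theorem of elimination theory, the set of $z$ for which injectivity fails at some $b\ne0$ is algebraic. So we need only find one $z$ outside this set.

Let $U_{jl}$ be the span of the $p$ matrices $e_i\circ(\alpha_{ij}-\alpha_{il})$. Choose $\alpha$ such that, for all distinct $j,l,m$, the $2p$ generators of $U_{jl}$ and $U_{jm}$ are linearly independent. For a single triple, this holds at $\alpha_{ij}=0$, $\alpha_{il}=e_{i+1}$, $\alpha_{im}=e_{i+2}$, with indices modulo $p$. It therefore holds for all triples at a generic $\alpha$. In particular, $U_{jl}\cap U_{jm}=\{0\}$.

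Let $D=\operatorname{diag}(1,\dots,p)$. Choose $\beta$ such that $D_{jl}=D$ if $l-j\in\{1,2\}$ modulo $q$, and $D_{jl}=0$ otherwise.

Suppose $B_zS=0$. By (A.3) with $l=j+1$ and $l=j+2$, we have $[A_j,D]\in U_{j,j+1}\cap U_{j,j+2}=\{0\}$. A skew matrix that commutes with $D$ is zero, so all $A_j=0$. Then (A.3) gives $r^i_{jl}=0$. Thus $B_z$ is injective.

Now let $(Y,S^1,\dots,S^q)$ be in the kernel, and choose $j$ with $b_j\ne0$. Since $q\ge7$, the two indices $l=j\pm3$ are distinct and satisfy $D_{jl}=D_{lj}=0$. For each of them, block $(j,l)$ of the $l$th equation gives $b_jY\in U_{jl}$. Hence $Y=0$, and then all $S^l=0$. The last statement follows by symmetry. ∎

We identify $f\in V$ with the polynomial $f(x_1,\dots,x_N)=\langle f,\bigotimes_kx_kx_k'\rangle$. A nonzero vector $x_1\otimes\cdots\otimes x_N$ is a *singular point* of $f$ if all partial derivatives vanish at $(x_1,\dots,x_N)$. For a position $v$, put

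$$f_v(a)=f(e_{v_1}+a_1,\dots,e_{v_N}+a_N),\qquad a_k\perp e_{v_k}.$$

Let $H_v(f)$ be the Hessian of $f_v$ at zero. Let $\mathcal F(z)$ be the orthogonal complement of $B_z\mathcal S$ in $V_2\oplus V_3$.

**Lemma 3.** *Let $n_1,n_2\ge7$. For generic $z$:*

*(a) $B_z$ is injective;*

*(b) every common singular point of $\mathcal F(z)$ is a multiple of some $e_v$;*

*(c) for each $v$, the matrices $H_v(f)$, $f\in\mathcal F(z)$, have no common nonzero null vector.*

*Proof.* A *slice* is a set of positions obtained by fixing the modes $3,\dots,N$. On the rectangles of a slice, $B_zS$ depends only on the restrictions of $z$ and $S$ to that slice. We take $z$ such that Lemma 2 holds in every slice.

We first show that, for generic $z$,

$$B_zS=0\text{ on all rectangles that involve mode 2}\quad\Longrightarrow\quad S=0.\tag{$*$}$$

Lemma 2 gives $S_{uv}=0$ when $u$ and $v$ differ in mode 1 or 2. Let $u$ and $v$ differ in a mode $k\ge3$. Take three translates $(u^m,v^m)$ of this pair along mode 2, including the pair itself. Put $\sigma_m=S_{v^mu^m}$ and $\gamma_{ml}=z_{u^lu^m}-z_{v^lv^m}$. The rectangle formed by translates $m$ and $l$ gives $\gamma_{ml}\sigma_m+\gamma_{lm}\sigma_l=0$. These three equations have determinant $\gamma_{12}\gamma_{23}\gamma_{31}+\gamma_{21}\gamma_{32}\gamma_{13}$, which is generically nonzero. This proves $(*)$, and hence (a).

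(b) Let $x_1\otimes\cdots\otimes x_N$ be a common singular point. Replace one factor of $\bigotimes_kx_kx_k'$, say the $m$th, by $x_m\circ y$ for any $y$. The resulting matrix $E$ is orthogonal to $\mathcal F(z)$, so $\Pi_2E\in B_z\mathcal S$ and $\Pi_3E=0$. We must show that $\operatorname{off}(x_kx_k')=0$ for all $k$.

If this holds for all $k\ge3$, the point is supported on a slice. Lemma 2 with $Y=\operatorname{off}(x_1x_1')$ and $b=x_2$ gives the claim for $k=1$. The case $k=2$ is symmetric.

Suppose instead that $\operatorname{off}(x_kx_k')\ne0$ for some $k\ge3$. If the same is true in a second mode, choose a third mode $m$ and $y$ with $\operatorname{off}(x_m\circ y)\ne0$. Then $\Pi_3E\ne0$, a contradiction. If not, take $m=1$ and $0\ne y\perp x_1$. Then $\Pi_2E$ is nonzero and supported on rectangles in the modes $(1,k)$. This contradicts $(*)$.

(c) Let $(a_1,\dots,a_N)$ be a common null vector. Pairing it with a direction $y\perp e_{v_l}$ in mode $l$ gives

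$$\sum_{k\ne l}(e_{v_k}\circ a_k)\otimes(e_{v_l}\circ y)\in B_z\mathcal S.$$

In each term the two factors stand in modes $k$ and $l$, and every other mode $m$ carries $e_{v_m}e_{v_m}'$. Take $l=2$ and restrict to the slice through $v$. Lemma 2 with $b=e_{v_2}$ gives $a_1=0$. By symmetry, $a_2=0$. For $l=1$, the sum now vanishes on all rectangles that involve mode 2. By $(*)$ it is zero, so all $a_k=0$. ∎

**Lemma 4.** *Let $N=2$ and $p,q\ge7$. For generic $z$, there is $c>0$ such that $\|\Pi_2(P'(z+z')P)\|\ge c\,d(P,I)$ for all $P=P_1\otimes P_2$ with orthogonal factors.*

*Proof.* Put $L=z+z'$, a generic element of $V_1=\mathcal D_p\otimes\operatorname{Sym}(q)+\operatorname{Sym}(p)\otimes\mathcal D_q$. We first show that $L\in PV_1P'$ forces $P_1$ and $P_2$ to be signed permutations. Let $m_k$ be the codimension of $\mathcal D_{n_k}\cap P_k\mathcal D_{n_k}P_k'$ in $\mathcal D_{n_k}$, and let $o_k=n_k(n_k-1)/2$.

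Suppose $m_1\le1$. The intersection is an algebra of diagonal matrices that contains $I$. It therefore consists of the matrices that are constant on the classes of a partition with at least $p-1$ classes. So it contains $e_ie_i'$ and $e_he_h'$ for some $i\ne h$. Up to sign, $e_i$ and $e_h$ are then columns of $P_1$. The block $(e_i\otimes I)'L(e_h\otimes I)$ thus lies in both $\mathcal D_q$ and $P_2\mathcal D_qP_2'$. For generic $L$, all such blocks have distinct diagonal entries, so $P_2$ is a signed permutation. Then $m_2=0$, and the same argument applies to $P_1$. The case $m_2\le1$ is symmetric.

Suppose $m_1,m_2\ge2$. Taking orthogonal complements, $\mathcal O_{n_k}\cap P_k\mathcal O_{n_k}P_k'$ has dimension $o_k-m_k$. The codimension of $V_1\cap PV_1P'$ in $V_1$ equals that of $V_2\cap PV_2P'$ in $V_2$, which is

$$o_1o_2-(o_1-m_1)(o_2-m_2)\ge2o_1+2o_2-4>o_1+o_2.$$

The pairs $(P_1,P_2)$ form a set of dimension $o_1+o_2$. So the union of these intersections is a semialgebraic set of lower dimension than $V_1$, and a generic $L$ avoids it.

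Near a pair of signed permutations with product $P_0$, write $P=e^AP_0$ with $A=A_1\otimes I+I\otimes A_2\in\mathcal S$. Since $[A_k,e_ie_i']=e_i\circ A_ke_i$, formula (A.2) gives $\Pi_2[A,L]=B_zA$. Hence $\|\Pi_2(P'LP)\|=\|B_zA\|+O(\|A\|^2)$. Injectivity of $B_z$ gives the bound near $P_0$, and compactness gives it elsewhere. ∎

### A.4 Proofs for the upper bounds

We use the following facts from Bochnak, Coste and Roy (1998).

- Sets defined by first-order formulas in polynomial inequalities are semialgebraic.
- A semialgebraic set of positive measure has an interior point.
- A semialgebraic function of one variable has one-sided limits, possibly infinite.
- A semialgebraic family of nonempty sets has a semialgebraic selection.

We also use Puiseux's theorem with parameters (Pawłucki, 1984), in its semialgebraic form. *Let $X$ be a bounded semialgebraic map on $U\times(0,\varepsilon_1)$, where $U$ is an open ball. Then there are an open ball $U_0\subset U$, an integer $\nu\ge1$ and $\tau_0>0$ such that $(z,\tau)\mapsto X(z,\tau^\nu)$ extends analytically from $U_0\times(0,\tau_0)$ to $U_0\times(-\tau_0,\tau_0)$.*

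*Proof of Theorem 2(i).* Throughout, $z$ lies in the generic set of Lemma 3.

**Step 1: nearby alternatives.** The map $dF_0(z)$ is injective, and $F_\varepsilon(w)$ is polynomial in $(\varepsilon,w)$. So $\|F_\varepsilon(w)-F_\varepsilon(z)\|\ge c\|w-z\|$ for small $\varepsilon$ and all $w$ in a fixed ball around $z$. Undoing the scaling gives

$$\|F(\varepsilon w)-F(\varepsilon z)\|\ge c\,\varepsilon\,\|\varepsilon w-\varepsilon z\|.\tag{A.4}$$

Hence there is a rational $\kappa>0$ such that $\|CC'-\Sigma_\varepsilon\|\ge c\,\varepsilon\,d(C,C_\varepsilon)$ whenever $C\in\mathcal M$ and $d(C,C_\varepsilon)\le\kappa\varepsilon$.

Let $\overline{\mathcal M}$ be the closure of $\mathcal M$, and for small $\varepsilon$ define

$$g_\kappa(z,\varepsilon)=\varepsilon^{-2}\min\{\|XX'-F(\varepsilon z)\|:X\in\overline{\mathcal M},\ d(X,C(\varepsilon z))\ge\kappa\varepsilon\}.$$

It remains to show that, for each fixed $\kappa>0$, $\lim_{\varepsilon\downarrow0}g_\kappa(z,\varepsilon)>0$ for almost every $z$. Indeed, $s\le c\varepsilon^2$ then forces every $C\in\mathcal I(\varepsilon,s,\infty)$ to lie within $\kappa\varepsilon$ of $C_\varepsilon$.

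**Step 2: a family of distant alternatives.** Suppose that the limit is zero on a set of positive measure. This set is semialgebraic, so it contains a ball $U$. Choose a semialgebraic minimizer $X$. It is bounded, because $X=0$ is feasible. After shrinking $U$ and putting $\varepsilon=\tau^\nu$, we may assume that $X=X(z,\tau)$ is analytic across $\tau=0$.

For every $z\in U$, the analytic map $XX'-F(\tau^\nu z)$ is $o(\tau^{2\nu})$. Its Taylor coefficients in $\tau$ up to order $2\nu$ therefore vanish identically on $U$. So its derivative in $z$ is $O(\tau^{2\nu+1})$, and

$$\partial_z\,\Lambda_\varepsilon(XX')\longrightarrow dF_0(z)\qquad(\tau\downarrow0).\tag{A.5}$$

Now fix $z\in U$. The matrix $X(z,0)$ is orthogonal, so $X\in\mathcal M$ for small $\tau$. The limit in (A.5) is injective. Hence, for small $\tau>0$, the map $\partial_zX$ is injective. Since $\dim\mathcal Z=\dim\mathcal M$, it is onto the tangent space of $\mathcal M$ at $X$.

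**Step 3: the alternatives converge to $I$.** Let $f\in\mathcal F(z)$. The functional $\langle f,dQ(z)[\cdot]\rangle$ vanishes on $\mathcal S$. So there is $h\in V_1$ such that $h+f$ is orthogonal to the image of $dF_0(z)$.

Project $h+f$ onto the orthogonal complement of the image of $\partial_z\Lambda_\varepsilon(XX')$. By (A.5), this gives $h^\tau\to h$ in $V_1$ and $f^\tau\to f$ in $V_2\oplus V_3$. By the definition of $\Lambda_\varepsilon$, the matrix $\varepsilon h^\tau+f^\tau$ is orthogonal to the image of $\partial_z(XX')$. By Step 2, this image contains $\dot XX'+X\dot X'$ for every tangent vector $\dot X$. Varying one column at a time shows that

$$\text{every column of }X(z,\tau)\text{ is a singular point of }\varepsilon h^\tau+f^\tau.\tag{A.6}$$

Let $\tau\downarrow0$. Every column of $X(z,0)$ is then a singular point of every $f\in\mathcal F(z)$. By Lemma 3(b), $X(z,0)$ is a signed permutation. After relabeling, $X(z,\tau)=C(w)$ with $w=w(\tau)\to0$.

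**Step 4: the alternatives are within $o(\varepsilon)$ of $C_\varepsilon$.** Fix a position $v$. Let $a$ and $\zeta$ collect the off-diagonal entries of column $v$ of $w$ and of $z$, respectively. Since $f^\tau\in V_2\oplus V_3$, we have $\nabla f_v^\tau(0)=0$. So (A.6) gives

$$\varepsilon\nabla h_v(0)+H_v(f)\,a=o(\varepsilon+\|a\|).$$

The terms of $\langle h+f,F_0(z)\rangle$ that depend on $\zeta$ are $\nabla h_v(0)'\zeta+\frac12\zeta'H_v(f)\zeta$. Orthogonality of $h+f$ to the image of $dF_0(z)$ therefore gives $\nabla h_v(0)+H_v(f)\zeta=0$. Thus

$$H_v(f)(a-\varepsilon\zeta)=o(\varepsilon+\|a\|).$$

Let $f$ run through a basis of $\mathcal F(z)$. Lemma 3(c) yields $a=\varepsilon\zeta+o(\varepsilon)$.

This holds for every $v$, so all off-diagonal entries of $X$ are $O(\varepsilon)$. Comparing the diagonals of $XX'$ and $F(\varepsilon z)$ gives $w_{vv}=\varepsilon z_{vv}+O(\varepsilon^2)$. Hence $d(X,C(\varepsilon z))=o(\varepsilon)$, which contradicts $d(X,C(\varepsilon z))\ge\kappa\varepsilon$. ∎

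*Proof of Theorem 2(ii).* Since $\|C\|^2=\operatorname{tr}CC'$, we always have $\rho\le M$. We may therefore assume $s\le\varepsilon\le\eta\le\sqrt\varepsilon$.

Let $C\in\mathcal I(\varepsilon,s,\eta)$, and choose $\tilde K\in\mathcal K$ within $2\eta$ of $C$. Then $\tilde K\tilde K'=I+O(\eta)$. The orthogonal polar factor $P$ of $\tilde K$ is a Kronecker product of orthogonal matrices, and $\|C-P\|=O(\eta)$. So $P'C=C(w)$ with $w=O(\eta)$. By (A.1), $\Pi_2(P'CC'P)=O(\eta^2)$.

On the other hand, $CC'=I+\varepsilon(z+z')+O(\varepsilon^2+s)$. Lemma 4 gives $\varepsilon\,d(P,I)=O(s+\eta^2)$. The result follows from $d(C,C_\varepsilon)\le d(P,I)+O(\eta)$ and $\eta\le\eta^2/\varepsilon$. ∎

### A.5 Proofs for Section 4

The law of the data depends on $C$ only through $CC'$. For $C\in\mathcal I_T(b)$ and large $T$, the Kullback–Leibler divergence satisfies

$$\operatorname{KL}(P_C,P_{C_{\varepsilon_T}})=T\operatorname{KL}\big(\mathcal N(0,CC'),\mathcal N(0,\Sigma_{\varepsilon_T})\big)\le Mb^2.\tag{A.7}$$

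Along any sequence $C_T\in\mathcal I_T(b)$, we have $C_TC_T'\to KK'$. The usual least-squares expansion for a stable autoregression gives

$$\hat\Sigma=T^{-1}\sum_tC_T\xi_t\xi_t'C_T'+O_p(T^{-1}).\tag{A.8}$$

So $\sqrt T(\hat\Sigma-C_TC_T')$ is asymptotically normal, with a variance $\Xi$ that is nonsingular on symmetric matrices.

*Proof of Theorem 3.* (i) Apply Theorem 1 with $s=bT^{-1/2}$. In case (A), use its part (i). In case (B), choose $b$ so large that $s\ge M\varepsilon_T^2$. Then use its parts (i) and (iii) if $N=2$, and its part (ii) if $\eta_T=\infty$. In each case we obtain $\tilde C_T\in\mathcal I_T(b)$ with $d(\tilde C_T,C_{\varepsilon_T})\ge2c\,r_T$.

An estimator cannot be closer than $c\,r_T$ to both matrices. By (A.7) and the two-point bound (Tsybakov, 2009, Theorem 2.2), the larger of its two error probabilities is at least $\frac14e^{-Mb^2}$.

(ii) By the definition of $\hat C$,

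$$\|\hat C\hat C'-\Sigma_{\varepsilon_T}\|\le2\|\hat\Sigma-C_TC_T'\|+bT^{-1/2}+T^{-1}=O_p(T^{-1/2}).$$

So for large $\tilde b$, both $\hat C$ and $C_T$ lie in $\mathcal I_T(\tilde b)$ with probability close to one. This set has diameter $O(r_T)$. In case (A), this follows from Theorem 2(i). In case (B), it follows from Theorem 2(ii) if $N=2$, and from boundedness if $\eta_T=\infty$.

(iii) Put $E=\hat\Sigma-\Sigma_{\varepsilon_T}$, $\hat\theta=\hat w-\varepsilon_Tz$ and $\theta^*=J_T^+E$. Part (ii) gives $\hat\theta=O_p(r_T)$. By (A.4), $\|J_T^+\|=O(1/\varepsilon_T)$, so $\theta^*=O_p(r_T)$ as well. At both points, the error from linearizing the covariance map is $O_p(r_T^2)$. This is $o_p(T^{-1/2})$ in case (A).

Near-minimality of $\hat C$ gives $\|E-J_T\hat\theta\|\le\|E-J_T\theta^*\|+o_p(T^{-1/2})$. Since $E-J_T\theta^*$ is orthogonal to the image of $J_T$, it follows that $J_T(\hat\theta-\theta^*)=o_p(T^{-1/2})$. Therefore

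$$\Omega_T^{-1/2}\hat\theta=\big(T^{-1/2}\Omega_T^{-1/2}J_T^+\Xi^{1/2}\big)\big(\Xi^{-1/2}\sqrt T\,E+o_p(1)\big).$$

The first factor is deterministic and has orthonormal rows. The second is asymptotically standard normal. ∎

*Proof of Theorem 4.* Under the stated conditions, the alternative $\tilde C_T$ in the proof of Theorem 3(i) exists for every $b>0$, with $c$ depending on $b$. Decreasing $b$ preserves the coverage assumption. By (A.7) and Pinsker's inequality, the total variation distance between $P_{\tilde C_T}$ and $P_{C_{\varepsilon_T}}$ is at most $Mb$. Under $C_{\varepsilon_T}$, the confidence set thus contains both matrices with probability at least $1-2\alpha-Mb-o(1)$. This is positive for small $b$.

By (A.8), the statistic in (4.1) at the true value is asymptotically $\chi^2_{n(n+1)/2}$ along every sequence in $\mathcal I_T(b)$. This gives uniform coverage. The members of (4.1) satisfy $\|CC'-\hat\Sigma\|=O_p(T^{-1/2})$ uniformly. The diameter bound then follows as in the proof of Theorem 3(ii). ∎
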